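# On the number of constraints in linear conic problems with a duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\mathbb R^n$ be a pointed closed convex cone with nonempty interior. A linear conic problem over $K$ which is feasible together with its dual can have a duality gap only if its number of independent equations lies between $2$ and $n-2$. We determine which numbers can occur for one and the same cone. For every $n\ge4$ and every $S\subset\{2,\dots,n-2\}$ there is such a cone, even a conic quadratic representable one, for which a gap occurs with $m$ equations if and only if $m\in S$. For nice cones, in particular for spectrahedral cones, the set of these numbers is either empty or of the form $\{2,\dots,m\}$, and each such set is obtained from a spectrahedral cone. If both $K$ and its dual are nice, or if all nontrivial faces of $K$ are polyhedral, then a gap occurs for every $m\in\{2,\dots,n-2\}$ or for none.

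**Key words:** Linear conic problems, duality gap, nice cones, spectrahedral cones.

## 1 Introduction

In [13], following A. Shapiro and A. Nemirovski [10], C. Zălinescu studies the problems

(P) $\min\ \langle x,\overline x^*\rangle$ s.t. $x\in\overline x+M,\ x\in K$,

(D) $\max\ \langle \overline x,x^*\rangle$ s.t. $x^*\in M^\perp,\ \overline x^*-x^*\in K^+$.

Here $K\subset\mathbb R^n$ is a closed convex cone, $K^+$ is its dual cone and $M$ is a linear subspace. We identify $\mathbb R^n$ with its dual, and use stars for vectors regarded as functionals. We call $K$ *regular* if it is also pointed and has nonempty interior.

When both problems are feasible, one may take $\overline x\in K$ and $\overline x^*\in K^+$ without changing the difference of their values $v_P$ and $v_D$ (see [13, Section 1]). We always do so; then $\langle\overline x,\overline x^*\rangle\ge v_P\ge v_D\ge0$. The cone has property (B) of [10] if $v_P=v_D$ for all such data.

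By [13, Prop. 2(a)], a gap requires $2\le\dim M\le n-2$. The counter-examples of [13] are in $\mathbb R^4$, where this leaves a single possibility. For larger $n$ we ask which of the possibilities are realized by a given cone. Set
$$\Sigma(K):=\{\dim M\mid v_P>v_D\text{ for some }\overline x\in K,\ \overline x^*\in K^+\}\subset\{2,\dots,n-2\}.$$
Problem (P) has $\dim M$ free variables and $n-\dim M$ independent equations. The set $\Sigma(K)$ is invariant under linear automorphisms. Replacing $(K,M,\overline x,\overline x^*)$ by $(K^+,M^\perp,\overline x^*,\overline x)$ does not change the gap, whence
$$\Sigma(K^+)=\{n-k\mid k\in\Sigma(K)\}.\tag{1}$$

For infinite gaps two equations always suffice. Indeed, by a theorem of Mirkil [5], every nonpolyhedral closed convex cone has a nonclosed linear image in $\mathbb R^2$. This gives an infeasible problem with two equations whose dual has value $0$.

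Finite gaps behave differently. Recall that $K$ is *nice* if $K^++F^\perp$ is closed for every face $F$ of $K$ [6]. For regular cones in $\mathbb R^n$, $n\ge4$, we prove the following.

* Every subset of $\{2,\dots,n-2\}$ equals $\Sigma(K)$ for some conic quadratic representable cone $K$ (Theorem 8). For instance, some cone in $\mathbb R^{100}$ admits a finite gap with 37 independent equations and with no other number.
* The sets $\Sigma(K)$ with $K$ nice are exactly $\emptyset$ and the intervals $\{k,\dots,n-2\}$. The same is true with $K$ spectrahedral (Theorems 4 and 9).
* If $K$ and $K^+$ are both nice, then $\Sigma(K)$ is empty or equals $\{2,\dots,n-2\}$. The same holds if all nontrivial faces of $K$ are polyhedral, which is the condition in Shapiro's conjecture disproved in [13] (Theorem 4).

We know of no earlier study of $\Sigma(K)$ for general cones beyond the bounds in [13]. For the semidefinite cone, Pataki [7] described all problems with a gap and $\dim M=2$, and gave families with more variables. Theorem 9 shows that, over a spectrahedral cone, the smallest problem with a gap may need any number of variables up to $n-2$. Tunçel and Wolkowicz [12] related gaps to complementarity in the homogeneous problems; Proposition 2 is an elementary observation of that kind. The chains of cones in Section 3 come from facial reduction [3] and are lexicographic tangent cones in the sense of [9].

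We write $\operatorname{lin}T:=T\cap(-T)$ and $|\cdot|$ for the Euclidean norm. For a closed convex cone $T$ and a subspace $L$, the sum $T+L$ is closed if $T\cap L\subset\operatorname{lin}T$ [8, Cor. 9.1.3] or if $T$ is polyhedral.

## 2 A criterion for a gap in a given dimension

From now on $K\subset\mathbb R^n$ is a regular cone. We call a subspace $L$ *critical* for $K$ if there exist
$$x\in K,\quad y\in\operatorname{cl}(K+L),\quad x^*\in K^+\cap L^\perp\quad\text{with}\quad\langle x,x^*\rangle>0,\quad x+y\notin K+L .$$
The triple $(x,y,x^*)$ is then a *certificate* for $L$. One may add elements of $L$ to $y$, and also to $x$ as long as $x$ stays in $K$. Since $K^+\cap L^\perp=(K+L)^+$, whether $L$ is critical depends on $K$ only through $K+L$.

The next result is a form of the classical relation between duality gaps and closures. We include a proof because the dimensions matter.

**Proposition 1** *One has $k\in\Sigma(K)$ if and only if $K$ has a critical subspace of dimension $k-1$.*

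*Proof.* Let $(x,y,x^*)$ be a certificate for $L$. Take $\delta>0$ so small that $d:=\delta y-x$ satisfies $\langle d,x^*\rangle<0$. Put $M:=L+\mathbb Rd$, $\overline x:=x$ and $\overline x^*:=x^*$; then $\dim M=\dim L+1$.

The set $\{\tau\mid x+\tau d\in K+L\}$ is an interval containing $0$. It does not contain $\tau_0:=(1+\delta)^{-1}$, because $x+\tau_0d$ is a positive multiple of $x+y$. Hence $v_P\ge\langle x,x^*\rangle+\tau_0\langle d,x^*\rangle$. If $w^*$ is feasible for (D), then $x^*-w^*\in(K+L)^+$, and so
$$\langle x,w^*\rangle=\langle\delta y,w^*\rangle\le\langle\delta y,x^*\rangle=\langle x,x^*\rangle+\langle d,x^*\rangle .$$
As $\tau_0<1$, we get $v_P>v_D$.

Conversely, let $v_P>v_D$. Then $\overline x^*\notin M^\perp$, since otherwise $v_D=\langle\overline x,\overline x^*\rangle$. Put $L:=M\cap\ker\overline x^*$, take $d\in M$ with $\langle d,\overline x^*\rangle=1$, and set $x_t:=\overline x+(t-\langle\overline x,\overline x^*\rangle)d$. The points of $\overline x+M$ with objective value $t$ form the set $x_t+L$. Hence $x_t\notin K+L$ for $t<v_P$.

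We claim that $x_{v_D}\in\operatorname{cl}(K+L)$. If not, $\langle x_{v_D},z^*\rangle<0$ for some $z^*\in K^+\cap L^\perp$. Since $\langle\overline x,z^*\rangle\ge0$ and $v_D<\langle\overline x,\overline x^*\rangle$, we have $\langle d,z^*\rangle>0$, and we may assume $\langle d,z^*\rangle=1$. Then $\overline x^*-z^*$ is feasible for (D) with value $v_D-\langle x_{v_D},z^*\rangle>v_D$, a contradiction.

For $t\in(v_D,v_P)$ write $x_t=\alpha\overline x+(1-\alpha)x_{v_D}$ with $\alpha\in(0,1)$. Then $(\alpha\overline x,(1-\alpha)x_{v_D},\overline x^*)$ is a certificate for $L$. □

We say that $K$ is *smooth* at a boundary point $a$ if $K^+\cap a^\perp$ is a ray.

**Proposition 2** *Let $(x,y,x^*)$ be a certificate for $L$. Then there exist nonzero $u\in K\cap L$ and $u^*\in K^+\cap L^\perp$ with $\langle x,u^*\rangle=\langle y,u^*\rangle=0$. For any such $u$ and $u^*$, the pairs $u,x$ and $u^*,x^*$ are linearly independent, $K$ is not smooth at $u$, and $K^+$ is not smooth at $u^*$.*

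*Proof.* The point $x+y$ lies in $\operatorname{cl}(K+L)\setminus(K+L)$. Hence $K+L$ is not closed, and so $K\cap L\ne\{0\}$. Moreover, $x+y$ is a boundary point of $\operatorname{cl}(K+L)$, so some nonzero $u^*\in(K+L)^+$ vanishes at $x+y$. It then vanishes at both $x$ and $y$. The remaining assertions follow from
$$\langle u,u^*\rangle=\langle u,x^*\rangle=\langle x,u^*\rangle=0<\langle x,x^*\rangle .\qquad\square$$

## 3 Sufficient conditions for $\Sigma(K)$ to be an interval

A face of $K$ is *nontrivial* if it differs from $\{0\}$ and from $K$.

**Proposition 3** *Assume that one of the following conditions holds:*

(a) *$K^+$ is nice;*

(b) *all nontrivial faces of $K$ are polyhedral;*

(c) *all nontrivial faces of $K^+$ are polyhedral.*

*If $k\in\Sigma(K)$ and $k\ge3$, then $k-1\in\Sigma(K)$.*

*Proof.* Let $L$ be critical with $\dim L=k-1\ge2$ and with certificate $(x,y,x^*)$. Let $u^*$ be as in Proposition 2. We look for a critical subspace of dimension $\dim L-1$.

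Put $L_0:=\{0\}$ and, in general, $T_j:=\operatorname{cl}(K+L_j)$. As long as possible, choose $u_{j+1}\in(L\cap T_j)\setminus\operatorname{lin}T_j$ and set $L_{j+1}:=L_j+\mathbb Ru_{j+1}$. Since $L_j\subset\operatorname{lin}T_j$, we have $\dim L_j=j$. The process stops at some index $m$ with $1\le m\le\dim L$, and $T_m+L$ is closed. Each $G_j:=T_j^+=K^+\cap L_j^\perp$ is a face of $K^+$, because $u_{j+1}$ is nonnegative on $G_j$ and $G_{j+1}=G_j\cap u_{j+1}^\perp$. Also $\operatorname{lin}T_j=G_j^\perp$.

Suppose that $T_j+L$ is closed for some $j<\dim L$. Then $\operatorname{cl}(K+L)=T_j+L$, and we may take $y\in T_j$. Thus $(x,y,x^*)$ is a certificate for every subspace between $L_j$ and $L$, and we are done. This covers the case $m<\dim L$. It also covers (c), since then $T_1=G_1^+$ is polyhedral.

Now let $m=\dim L$, let (a) or (b) hold, and put $T:=T_{m-1}$. We may assume that $L_{m-1}$ is not critical. Then
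$$\tfrac12x+T\subset K+L_{m-1}.\tag{2}$$
As $x+y\notin K+L$, it follows that
$$\tfrac12x+y\notin T+L .\tag{3}$$

We claim that $u_m\in K+\operatorname{lin}T$. Under (a), the cone $K+G_{m-1}^\perp$ is closed, so it equals $G_{m-1}^+=T$, and the claim follows. Under (b), put $F:=K\cap\ker u^*$. Since $u^*$ vanishes on $L$ and at $x$, (2) gives $\frac12x+\tau u_m\in F+L_{m-1}$ for all $\tau>0$. The cone $F+L_{m-1}$ is polyhedral, hence closed. Dividing by $\tau$ and letting $\tau\to\infty$, we obtain $u_m\in F+L_{m-1}$, which proves the claim.

Write $u_m=u'+w$ with $u'\in K$ and $w\in\operatorname{lin}T$. Then $u'\notin\operatorname{lin}T$, and so
$$L':=\operatorname{span}\{u_1+u',u_2,\dots,u_{m-1}\}$$
has dimension $m-1$. Since $u_1,u'\in K$, the cone $K+L'$ contains $\pm u_1$ and $\pm u'$. Its closure therefore contains $T$ and $\pm u_m$, and hence $y$.

The functional $x^*\in G_{m-1}$ vanishes on $L$ and on $\operatorname{lin}T$, hence on $L'$. Finally, $K+L'\subset T+\mathbb Ru'=T+L$. By (3), $(\frac12x,y,x^*)$ is a certificate for $L'$. □

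**Theorem 4** *Let $K\subset\mathbb R^n$ be a regular cone with $\Sigma(K)\neq\emptyset$.*

(i) *If $K$ is nice, then $\Sigma(K)=\{k,\dots,n-2\}$ for some $k$. In particular, a gap occurs for a problem with two equations.*

(ii) *If $K^+$ is nice, then $\Sigma(K)=\{2,\dots,k\}$ for some $k$.*

(iii) *If $K$ and $K^+$ are both nice, or if all nontrivial faces of $K$ are polyhedral, then $\Sigma(K)=\{2,\dots,n-2\}$.*

*Proof.* Assertion (ii) follows from Proposition 3(a), and (i) follows from (ii) and (1). Together they give the first case of (iii). In the second case, apply Proposition 3(b) to $K$ and Proposition 3(c) to $K^+$, and use (1). □

A *spectrahedral* cone is the preimage of a positive semidefinite cone under a linear map. Regular spectrahedral cones and homogeneous cones are nice [4, Prop. 2.3 and Cor. 3.5]. So (i) applies to the former. Since the dual of a homogeneous cone is homogeneous, (iii) applies to the latter.

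## 4 Relations between the gaps of cones, their projections and their intersections

The three results of this section are the tools for our examples. We denote by $\pi:\mathbb R^d\times\mathbb R\to\mathbb R^d$ the projection, and put $u_0:=(0,1)$.

**Proposition 5** *Let $T\subset\mathbb R^d$ and $K\subset\mathbb R^d\times\mathbb R$ be regular cones, and put $U:=\pi(K)\setminus\{0\}$. Assume that*
$$U\subset T,\qquad U+T\subset\pi(K).\tag{4}$$
*Let $L_0\subset\mathbb R^d$ be a subspace and $L:=L_0\times\mathbb R$. If $L$ is critical for $K$, then $L_0$ is critical for $T$. The converse holds if $L_0$ has a certificate whose first member is in $U$.*

*Proof.* By (4), $\operatorname{cl}\pi(K)=T$. Hence
$$K+L=(\pi(K)+L_0)\times\mathbb R,\qquad\operatorname{cl}(K+L)=\operatorname{cl}(T+L_0)\times\mathbb R,\qquad K^+\cap L^\perp=(T^+\cap L_0^\perp)\times\{0\}.$$
Let $(x,y,(y^*,0))$ be a certificate for $L$; then $\pi x\in U$. If $\frac12\pi x+\pi y\in T+L_0$, then (4) gives $\pi x+\pi y\in\pi(K)+L_0$, which is false. So $(\frac12\pi x,\pi y,y^*)$ is a certificate for $L_0$.

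Conversely, let $(x,y,x^*)$ be a certificate for $L_0$ with $x\in U$, and choose $t$ with $(x,t)\in K$. Then $((x,t),(y,0),(x^*,0))$ is a certificate for $L$. □

Let $\mathcal Q$ be the class of *conic quadratic representable* cones. These are the cones $A(Q\cap V)$, where $A$ is linear, $V$ is a subspace and $Q$ is a finite product of Lorentz cones and half-lines. They are semialgebraic. The class is stable under products, finite intersections, linear images and linear preimages, and it contains the epigraph of the $p$-norm for rational $p\ge1$ [1, Section 3.3].

The class $\mathcal Q$ is also stable under duality. Indeed, replace $Q$ by its smallest face containing $Q\cap V$, which is again such a product up to isomorphism. Then $V$ meets the relative interior of $Q$, and the dual of $A(Q\cap V)$ is $(A^*)^{-1}(Q^++V^\perp)$.

We call a regular cone *almost smooth* if it is smooth at all boundary points outside one ray, the *exceptional ray*. By Proposition 2, every critical subspace of such a cone contains this ray.

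**Proposition 6** *Let $T\in\mathcal Q$ be a regular cone in $\mathbb R^d$, $d\ge2$, which is smooth at a boundary point $a$. Then there is a regular cone $K\in\mathcal Q$ in $\mathbb R^{d}\times\mathbb R$ such that (4) holds, $a\in U$, and both $K$ and $K^+$ are almost smooth. The exceptional ray of $K$ can be taken to be $\mathbb R_+u_0$.*

*Proof.* Write $T^+\cap a^\perp=\mathbb R_+a^*$ with $|a^*|=1$. We first find a smooth convex body that touches the boundary of $T$ from inside only at $a$.

Near $a$, the cone $T$ consists of the points $a+z+ha^*$ with $z\perp a^*$ and $h\ge g(z)$. Here $g\ge0$ is convex and semialgebraic, and $g(z)=o(|z|)$ by smoothness. The function $r\mapsto\max_{|z|\le r}g(z)$ is semialgebraic, so its Puiseux expansion gives $g(z)=O(|z|^p)$ for some rational $p>1$. Take the $p$-norm in an orthonormal basis containing $a^*$, and put
$$B:=\{b\mid\|b-a-ra^*\|_p\le r\}.$$
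If $a+z+ha^*\in B$, then $\|z\|_p^p\le r^p-|r-h|^p\le pr^{p-1}h$. So for small $r>0$ we have $a\in B$ and $B\setminus\{a\}\subset\operatorname{int}T$. Fix such an $r$.

Set $C:=T+B$. This is a closed convex subset of $T\setminus\{0\}$. A functional that attains its minimum over $C$ at $v+b$, with $v\in T$ and $b\in B$, attains its minimum over $B$ at $b$. As $p>1$, it follows that $C$ has a unique supporting hyperplane at each boundary point. Define
$$K:=\{(y,t)\mid t\ge0,\ \text{and } y\in T+\lambda B,\ |y|^2\le\lambda t\ \text{ for some }\lambda\ge0\}.$$
This is a pointed convex cone in $\mathcal Q$ containing $u_0$. It is closed, because $y\in T+\lambda B$ bounds $\lambda$ by a fixed multiple of $|y|$. It contains all $(y,t)$ with $y\in C$ and $t\ge|y|^2$, so it is regular. Moreover, $U=\bigcup_{\lambda>0}\lambda C$. Hence $a\in U$ and (4) holds.

Let $(y^*,s)$ be a nonzero boundary point of $K^+$; then $s\ge0$. We determine its zeros in $K$.

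Suppose that $s=0$, so that $y^*\in T^+$. If $y^*$ vanishes at some $y\in U$, then $y\in\operatorname{bd}T$, and $y^*$ vanishes at a point of $B$. That point must be $a$, and so $y^*\in\mathbb R_+a^*$. Thus the zero set of $(y^*,0)$ in $K$ is $\mathbb R_+u_0$ unless $y^*\in\mathbb R_+a^*$. We also see that $U\cap\operatorname{bd}T\subset\ker a^*$.

Suppose that $s>0$, say $s=1$. The function $q(z):=\langle z,y^*\rangle+|z|^2$ is nonnegative on $C$. Let $(y,t)\in K\setminus\{0\}$ be a zero of $(y^*,1)$. Then $y\neq0$, and after scaling, $y\in C$ and $t\ge|y|^2$. Hence $t=|y|^2$ and $q(y)=0$, so $y$ is the unique minimizer of $q$ on $C$. The zero set is therefore a ray. Together with the case $s=0$, this shows that $K^+$ is smooth outside $\mathbb R_+(a^*,0)$.

Still in the case $s=1$, the gradient $z^*:=y^*+2y$ of $q$ at $y$ attains its minimum over $C$ at $y$, and $\langle y,z^*\rangle=|y|^2>0$. By the smoothness of $C$, these two facts determine $z^*$, and hence $y^*$, in terms of $y$. They also show that $y\in\operatorname{int}T$. Indeed, otherwise $a^*$ attains its minimum $0$ over $C$ at $y$, and $z^*$ would be a multiple of $a^*$.

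Finally, let $(y,t)$ be a boundary point of $K$ with $y\ne0$. If $y\in\operatorname{bd}T$, the only elements of $K^+$ vanishing there are the multiples of $(a^*,0)$. If $y\in\operatorname{int}T$, they are the multiples of a single $(y^*,1)$. So $K$ is smooth outside $\mathbb R_+u_0$. □

In the next proof we rescale convex sets in the manner of Benzécri [2].

**Proposition 7** *Let $K_1,\dots,K_r\subset\mathbb R^n$ be regular cones such that $K_i$ and $K_i^+$ are almost smooth and $\Sigma(K_i)\ne\emptyset$ for all $i$. Then there are linear automorphisms $A_i$ such that $K:=\bigcap_iA_i(K_i)$ is regular and $\Sigma(K)=\bigcup_i\Sigma(K_i)$.*

*Proof.* Let $\mathbb R_+u_i$ and $\mathbb R_+u_i^*$ be the exceptional rays of $K_i$ and $K_i^+$, and put $F_i:=K_i\cap\ker u_i^*$. By Proposition 2, $u_i\in F_i$. We first choose the $A_i$ so that
$$A_i(F_i)\setminus\{0\}\subset\operatorname{int}A_j(K_j)\qquad(i\ne j).\tag{5}$$
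Take distinct unit vectors $\theta_1,\dots,\theta_r\in\mathbb R^{n-1}$. Take $\varepsilon>0$ with $\varepsilon<1-\langle\theta_i,\theta_j\rangle$ for all $i\ne j$, and let $B_i$ be the closed ball with center $\theta_i$ and radius $\varepsilon$.

Fix $j$ and choose $p\in\operatorname{bd}K_j\setminus F_j$. Then $K_j^+\cap p^\perp=\mathbb R_+p^*$ for some $p^*\notin\mathbb R_+u_j^*$, and so $K_j\cap\ker p^*=\mathbb R_+p$. In particular, $p^*$ is positive on $F_j\setminus\{0\}$.

Let $H$ be the hyperplane on which $p^*$ equals $1$. The set $F_j\cap H$ is compact. Since $\operatorname{cl}(K_j+\mathbb Rp)$ is the half-space on which $p^*\ge0$, we have $H\subset K_j+\mathbb Rp$. Choose affine coordinates $(z,h)\in\mathbb R^{n-2}\times\mathbb R$ on $H$ with the $h$-axis directed by $p$. Then $K_j\cap H$ is the epigraph of a finite convex function $f$.

The map $(z,h)\mapsto(\delta z,\eta h)$ takes this epigraph to the epigraph of $\eta f(\cdot/\delta)$. Choose first $\delta>0$ and then $\eta>0$ small. Then the image of $F_j\cap H$ lies within distance $\varepsilon$ of the origin, while the interior of the image of $K_j\cap H$ contains any prescribed compact subset of $\{h>0\}$.

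Compose with a rigid motion taking $0$ to $\theta_j$ and $\{h>0\}$ to $\{\xi\mid\langle\xi,\theta_j\rangle<1\}$. We obtain an affine bijection $H\to\mathbb R^{n-1}$ which maps $F_j\cap H$ into $B_j$, and for which the image of $K_j\cap H$ contains $\bigcup_{i\ne j}B_i$ in its interior. Identify $\mathbb R^{n-1}$ with $\mathbb R^{n-1}\times\{1\}$, and let $A_j$ be the linear extension of this bijection. Then (5) holds.

We now write $K_i,F_i,u_i$ for their images under $A_i$. By (5), the interiors of the $K_i$ have a common point near $u_1$, so $K$ is regular. Suppose that a subspace $L$ contains some $u\in F_i\setminus\{0\}$. By (5), $z+\tau u\in K$ for every $z\in K_i$ and all large $\tau$. Hence $K+L=K_i+L$, and $L$ is critical for $K$ if and only if it is critical for $K_i$.

Every critical subspace of $K_i$ contains $u_i$, so it is critical for $K$. Conversely, let $L$ be critical for $K$, and take $x$ and $u$ as in Proposition 2. The point $x+u$ lies in $\operatorname{bd}K$, hence in $\operatorname{bd}K_i$ for some $i$. A nonzero element of $K_i^+$ vanishing at $x+u$ vanishes at the independent vectors $x$ and $u$. It must therefore lie on the exceptional ray of $K_i^+$. So $u\in F_i$, and $L$ is critical for $K_i$. Proposition 1 completes the proof. □

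## 5 Cones with prescribed $\Sigma(K)$

We first show that, without assumptions such as those of Theorem 4, the bounds of [13] are the only restriction on $\Sigma(K)$.

**Theorem 8** *For every $n\ge4$ and every $S\subset\{2,\dots,n-2\}$ there is a regular conic quadratic representable cone $K\subset\mathbb R^n$ with $\Sigma(K)=S$.*

*Proof.* For $S=\emptyset$ take $\mathbb R^n_+$. For $n=4$ and $S=\{2\}$ take
$$Z:=\{\xi\in\mathbb R^4\mid\xi_1^2+\xi_2^2\le\xi_4^2,\ |\xi_3|\le\xi_4\}.$$
To check this, put
$$u:=(1,0,1,1),\quad x:=(1,0,0,1),\quad y:=(0,1,0,0),\quad x^*:=(0,0,-1,1).$$
We have $y+\tau u+(0,0,0,\frac1{2\tau})\in Z$ for $\tau>0$, while $x+y+\tau u\notin Z$ for every real $\tau$. Hence $(x,y,x^*)$ is a certificate for $\mathbb Ru$. Note that $Z$ is smooth at $x$.

Next, let $T\in\mathcal Q$ be a regular cone in $\mathbb R^d$ with $\Sigma(T)=\{k\}$. Assume that $T$ is smooth at the first member $a$ of some certificate. This holds for $Z$. It also holds whenever $T$ is almost smooth, because $a$ is a boundary point lying outside a critical subspace, hence outside the exceptional ray.

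Let $K$ be given by Proposition 6. Every critical subspace of $K$ contains $u_0$, so it has the form $L_0\times\mathbb R$. Propositions 1 and 5 now give $\Sigma(K)=\{k+1\}$.

By induction on $n\ge5$, for each $k\in\{2,\dots,n-2\}$ we obtain a regular cone $K_{n,k}\in\mathcal Q$ in $\mathbb R^n$ with $\Sigma(K_{n,k})=\{k\}$ and with $K_{n,k}$ and $K_{n,k}^+$ almost smooth. For $k\ge3$, apply the preceding step to $K_{n-1,k-1}$, or to $Z$ if $n=5$. For $k=2$, put $K_{n,2}:=K_{n,n-2}^+$ and use (1).

It remains to apply Proposition 7 to the cones $K_{n,k}$ with $k\in S$. □

We now show that Theorem 4(i) is sharp even for spectrahedral cones. By (1), the duals of these cones show that Theorem 4(ii) is sharp as well. The example uses nested quadratic inequalities, as does Sturm's example of large singularity degree [11].

**Theorem 9** *For all integers $n,k$ with $2\le k\le n-2$ there is a regular spectrahedral cone $K\subset\mathbb R^n$ with $\Sigma(K)=\{k,\dots,n-2\}$.*

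*Proof.* Fix $q:=n-k-1\ge1$. For $m\ge1$ consider the vectors
$$z=(\lambda,w,h,t_1,\dots,t_m)\in\mathbb R\times\mathbb R^q\times\mathbb R\times\mathbb R^m,$$
and let $z^{(i)}$ be the vector of all coordinates preceding $t_i$. We use the conventions $0/0:=0$ and $\alpha/0:=\infty$ for $\alpha>0$. On the set where $\lambda,h,t_1,\dots,t_m\ge0$, define the sublinear functions
$$\varphi_i(z):=\frac{|z^{(i)}|^2}{\lambda}+\sum_{j=i+1}^m\frac{|z^{(j)}|^2}{t_j}-t_i,\qquad g_i(z):=\varphi_i(z)+\frac{|w|^2}{h}\qquad(1\le i\le m).$$
Let $K_m$ be the subset on which all $g_i\le0$.

For $s_j\ge0$, an inequality $t\ge\sum_j|v_j|^2/s_j$ says that the symmetric arrow matrix with corner $t$, border $(v_j)$ and diagonal blocks $s_jI$ is positive semidefinite. So $K_m$ is spectrahedral. It is clearly pointed. We show that it is regular and that the least dimension of its critical subspaces is $m$. For $m=k-1$, the theorem then follows from Proposition 1 and Theorem 4(i).

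*Step 1: there is a critical subspace of dimension $m$.* The points of $K_m$ with $\lambda=0$ form the ray $\mathbb R_+u_0$ along the last axis. At all other points of $K_m$, every $t_i$ is positive. Put
$$U_0:=\{(\lambda,w,h)\mid\lambda>0,\ h\ge0,\ |w|^2/h<\infty\},$$
$$U_m:=\{z\in K_m\mid\lambda>0,\ g_i(z)<0\text{ for all }i\}\qquad(m\ge1).$$
Passing from $m-1$ to $m$ adds $|z^{(m)}|^2/t_m$ to each of $g_1,\dots,g_{m-1}$. Hence $\pi(K_m)\setminus\{0\}\subset U_{m-1}$. Conversely, every point of $U_{m-1}$ extends to a point of $U_m$ by taking $t_m$ large. Thus
$$\pi(K_m)\setminus\{0\}=\pi(U_m)=U_{m-1}.$$
In particular, $U_m$ has points with $h>0$. These are interior points, so $K_m$ is regular. For $m\ge2$, sublinearity gives $U_{m-1}+K_{m-1}\subset U_{m-1}$, so (4) holds for $K=K_m$ and $T=K_{m-1}$.

Let $L$ be spanned by the $m$ axes $t_i$. Then $K_m+L=(U_0\cup\{0\})\times\mathbb R^m$. Take $x\in K_m$ with $(\lambda,w,h)=(1,0,0)$. Take a nonzero $y$ having only $w$-coordinates, and let $x^*$ be the coordinate $\lambda$. This is a certificate for $L$.

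*Step 2: reduction of the lower bound.* Critical subspaces are nonzero, which settles the case $m=1$. Let $m\ge2$. By Proposition 5 and induction, it suffices to show that every critical subspace $L$ of $K:=K_m$ contains $u_0$.

Suppose that $u_0\notin L$. Take a certificate $(x,y,x^*)$, and take $u,u^*$ as in Proposition 2. Then $\lambda(u)>0$. We shall reach the contradiction $x+y\in K+L$.

*Step 3: locating $x$, $u$ and $u^*$.* Let $a,b\in K$ be linearly independent with $\lambda(a),\lambda(b)>0$. We claim that $a+b\in U_m$.

Otherwise $g_i(a+b)=0$ for some $i$. Then $g_i(a)=g_i(b)=0$, and each quotient occurring in $g_i$ is additive on the pair $a,b$. For $s,s'>0$, the equality
$$\frac{|v+v'|^2}{s+s'}=\frac{|v|^2}{s}+\frac{|v'|^2}{s'}$$
forces $v/s=v'/s'$. If $i<m$, the quotient $|z^{(m)}|^2/t_m$ shows that $a$ and $b$ are proportional. If $i=m$, the quotient $|z^{(m)}|^2/\lambda$ shows that $a^{(m)}$ and $b^{(m)}$ are positively proportional. Then $a$ and $b$ are proportional too, because $g_m(a)=g_m(b)=0$. Both cases are impossible, which proves the claim.

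Apply the claim to $a=x+u$ and $b=u$, and replace $x$ by $x+2u$. Thus $x\in U_m$. Since $\langle x,u^*\rangle=0$, the point $x$ is not interior to $K$, so $h(x)=0$. Hence $h(u)=0$ as well, and both $x$ and $u$ lie in the subspace
$$V:=\{z\mid w=0,\ h=0\}.$$
As $\varphi_i(x)<0$ for all $i$, there is $\varepsilon>0$ such that $K$ contains all points near $x$ with $|w|^2\le\varepsilon h$. Therefore $u^*$ is nonnegative on $\{h>0\}$, so it is a positive multiple of the coordinate $h$. Consequently, $h$ vanishes on $L$ and at $y$.

*Step 4: linearization at $u$.* Let $I:=\{i\mid\varphi_i(u)=0\}$. Each $\varphi_i$ is given near $u$ by a smooth formula. For $i\in I$, let $\psi_i$ be its derivative at $u$. By sublinearity, $\psi_i\le\varphi_i$. Consider the polyhedral cone
$$P:=\{z\in V\mid\psi_i(z)\le0\text{ for all }i\in I\}.$$
Let $z\in V$ and $\tau\to\infty$. Then $\varphi_i(z+\tau u)$ tends to $\psi_i(z)$ for $i\in I$, and to $-\infty$ for $i\notin I$. Since $\psi_i(x)<0$ for $i\in I$, we obtain
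$$\alpha x+P\subset K+\mathbb Ru\qquad(\alpha>0).\tag{6}$$
In particular, $x^*$ is nonnegative on $P$.

For $z\in K$, let $z'\in V$ be obtained by setting $w$ and $h$ equal to zero, and put $\rho:=|w|^2/h$. For $i\in I$ we have
$$\psi_i(z')\le\varphi_i(z')\le\varphi_i(z)\le-\rho .$$
So $z'\in P$. Choose $\gamma>0$ with $\gamma\psi_i(x)\ge-1$ for all $i\in I$. Then also $z'-\gamma\rho x\in P$. Applying $x^*$ and multiplying by $h$, we get
$$\gamma\langle x,x^*\rangle\,|w|^2\le h\,\langle z',x^*\rangle\le h\big(\langle z,x^*\rangle+|x^*|(|w|+h)\big)\qquad(z\in K).\tag{7}$$

Take $z_\nu\in K$ and $l_\nu\in L$ with $z_\nu+l_\nu\to y$. By Step 3, $h(z_\nu)\to0$. Also $\langle z_\nu,x^*\rangle\to\langle y,x^*\rangle$. Since $\langle x,x^*\rangle>0$, (7) gives $w(z_\nu)\to0$. Hence $z'_\nu+l_\nu\to y$, and so $y\in\operatorname{cl}(P+L)=P+L$. Now (6) yields $x+y\in K+L$, which is the desired contradiction. □

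Nice cones have only exposed faces (see [4, Prop. 2.3]), but our proof of Theorem 4(i) uses niceness itself. We leave the following question open.

**Problem 10** Which subsets of $\{2,\dots,n-2\}$ are of the form $\Sigma(K)$ for a regular cone $K\subset\mathbb R^n$ all of whose faces are exposed?
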